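\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\setenumerate[0]{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\mcc}{MCC}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cover}{cover}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\grid}{\mathcal{U}}

\title{Macro-Averaged MCC: Approximation Thresholds\\ for Efficient Multiclass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Matthews Correlation Coefficient (MCC) extends to many classes by averaging its one-versus-rest values.
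This macro-MCC is neither concave nor linear-fractional in the confusion matrix, so the known guarantees for efficient consistent learning do not apply to it.
We study how well it can be optimized in time polynomial in the number $K$ of classes.
Given class probability estimates, our learner attains a fraction $0.773$ of the Bayes optimal value, up to the estimation error and a term that vanishes as $K$ grows.
Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner attains a fraction above $\sqrt{1-1/e}=0.795\ldots$, even if it knows the distribution.
When every two classes have small overlap, our learner attains $\sqrt{1-1/e}$, and this is the exact threshold.
For classifiers that output $b$ labels per instance, the unavoidable relative loss over all distributions is $(8\pi b)^{-1/2}+O(1/b)$.
\end{abstract}

\section{Introduction}

The MCC \cite{Ma1975} is the correlation between a binary label and its prediction.
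With more than two classes, one can compute it for each class against the rest and take the mean.
We call the result the \emph{macro-MCC}; it is the measure $\mathrm{MPC}_2$ of Stoica and Babu \cite{StBa2024}.
It treats rare and common classes equally, which matters in tasks such as species identification and document tagging.
It also has axiomatic support \cite{Goetal2021}.
Unlike macro-$F_1$, it has a constant baseline under random guessing.
Unlike the pooled coefficient of Gorodkin \cite{Go2004}, it is monotone under the correction of errors.

Optimizing this measure is difficult even when the class probabilities are known.
Each class must balance precision against recall, and the classes compete for the same instances.
A search over all the trade-offs takes time exponential in the number of classes.
Narasimhan et al.~\cite{Naetal2015,Naetal2022} posed the problem of designing efficient consistent learners for general functions of the confusion matrix, and solved it for concave and for linear-fractional functions.
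The macro-MCC is of neither kind.
We ask whether it has an efficient consistent learner and, if not, how close to the optimum an efficient learner can come.

\subsection{Our contributions}

We allow the classifier to output a fixed number $b$ of labels per instance.
Ordinary multiclass classification is the case $b=1$.
Let $\varphi(j)=\min\{1,b/j\}$, let $N$ be a Poisson variable with mean $b$, and set
\begin{equation}\label{eq:constants}
\alpha_b=\E\sqrt{\varphi(1+N)},\qquad \beta_b=\sqrt{\E\,\varphi(1+N)}.
\end{equation}
In particular,
\[
\alpha_1=\frac1e\sum_{j\ge1}\frac{\sqrt j}{j!}=0.7731\ldots,\qquad \beta_1=\sqrt{1-1/e}=0.7950\ldots.
\]

We give a polynomial-time learner that attains a fraction $\alpha_b$ of the Bayes optimal macro-MCC on every distribution, and a fraction $\beta_b$ when pairs of classes have small overlap (Theorem \ref{thm:learner}).
In contrast, a local maximum can have an arbitrarily small fraction of the optimal value (Proposition \ref{prp:local}).

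We then show that it is NP-hard to exceed $\beta_b$, even with balanced classes of small overlap (Theorem \ref{thm:hard}).
Hence no efficient consistent learner exists unless $\mathrm{NP}=\mathrm{RP}$.
The two theorems determine the best ratio exactly for small overlap, and determine its leading-order distance from $1$ for large $b$ (Corollary \ref{cor:threshold}).
For unrestricted distributions and $b=1$, a gap of less than $0.022$ remains.

\subsection{Related work}

Efficient learners for concave and linear-fractional measures are given in \cite{Naetal2015,Naetal2022}.
Schultheis et al.~\cite{Scetal2024} treated concave measures with a budget of labels per instance.
Kot{\l}owski et al.~\cite{Koetal2024} list the macro-MCC among the measures of interest, but their regret bound requires concavity.
Recent online results \cite{Online2026} again cover the concave and linear-fractional cases.
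For macro-$F_1$, a biconcave reformulation leads to an alternating method with local guarantees \cite{Naetal2016}.
We know of no published approximation guarantee or hardness result for the macro-MCC.

We write the MCC through weighted inner products, following Cortez and Krishnamoorthy \cite{CoKr2025}.
Our other tools come mainly from welfare maximization.
There, independent rounding of a relaxation gives the ratio $1-1/e$ for maxima of additive valuations \cite{Fe2009}.
Fair contention resolution is due to Feige and Vondr\'ak \cite{FeVo2010}, and we use the version with Poisson tickets of Im and Shadloo \cite{ImSh2020}.
Poisson expectations like those in (\ref{eq:constants}) also govern concave coverage problems \cite{BaFaFe2021}.

Our reduction starts from the set systems of Feige \cite{Fe1998}, in the multi-coverage form of Barman et al.~\cite{Baetal2020}.
It uses cyclically shifted copies of a set system, as in hardness proofs for coverage welfare \cite{FeVo2010,KaPoVo2013}; see also \cite{Khetal2008}.
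The new steps are the relaxation of the macro-MCC, the analysis of its rounding, and the use of separated probability scales to force each class into a discrete choice.

\section{Definitions}

Let $\mu$ be the distribution of instances on a space $\mathcal X$.
We write $\ip fg=\int fg\,d\mu$ and $\|f\|=\ip ff^{1/2}$, with a subscript when another measure is used.
On a finite dataset, $\mu$ is the vector of normalized observation weights.
We also write $x_+=\max\{x,0\}$ and $[K]=\{1,\dots,K\}$.

\subsection{Binary case}

Let $\eta(x)$ be the probability that $x$ has a positive label, and let $\theta=\ip\eta1\in(0,1)$.
A prediction is a function $h:\mathcal X\to[0,1]$, giving the probability of predicting positive.
With $q=\ip1h$, the inner product form of the MCC \cite{CoKr2025} is
\[
\mcc(h)=\frac{\ip\eta h-\theta q}{\sqrt{\theta(1-\theta)\,q(1-q)}}=\frac{\ip sh}{\sqrt{q(1-q)}},
\qquad\text{where } s=\frac{\eta-\theta}{\sqrt{\theta(1-\theta)}}.
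\]
We call $s$ the \emph{score}, and note that $s\le\theta^{-1/2}$.
As a correlation, the MCC lies in $[-1,1]$.
For any square integrable $f$ we also define
\[
C(f,h)=\frac{\ip fh}{\sqrt{\ip1h}}.
\]

\begin{rmk}
In both quotients, the numerator vanishes whenever the denominator does.
We then set the quotient to $0$.
\end{rmk}

\subsection{Multiclass case}

There are $K>b$ classes.
Class $k$ has its own $\eta_k,\theta_k,s_k$ and $\mcc_k$, and we put $\theta_{\min}=\min_k\theta_k$.
The distribution is \emph{multiclass} if each instance has exactly one true label.
Our learner does not need this property, while our hard distributions have it.

An \emph{allocation} is a measurable map $h:\mathcal X\to[0,1]^K$ with $\sum_kh_k\le b$.
It is a \emph{classifier} if $\sum_kh_k=b$ everywhere, in which case $h(x)$ lists the marginals of a random set of $b$ labels.
The macro-MCC and its Bayes optimal value are
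\[
\Psi(h)=\frac1K\sum_{k=1}^K\mcc_k(h_k),\qquad \Psi^*=\sup_{\text{classifiers }h}\Psi(h).
\]

For functions $f=(f_1,\dots,f_K)$, define the \emph{overlap}
\[
\omega(f)=\frac1K\sum_{k=1}^K\omega_k,\qquad \omega_k=\max_{l\ne k}\bigl\|(f_k)_+\,\mathbf 1\{f_l>0\}\bigr\|.
\]
Thus $\omega(s)$ is small when, on average, little of the evidence for a class lies where any one other class is more likely than its prior.
A class may still be confused with many others in total.

A learner is \emph{efficient} if, given the $\theta_k$, an oracle for $\eta$, and samples from $\mu$, it runs in time polynomial in $K$ and $1/\theta_{\min}$ and returns a classifier that can be evaluated in such time.
It has \emph{ratio} $\rho$ on a family of distributions if
\[
\E\,\Psi(h)\ge\rho\,\Psi^*-o(1)\qquad\text{as }K\to\infty,
\]
uniformly over the family.
Here $b$ is fixed, and the expectation is over the samples and the coins of the learner.
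A learner that reaches $\Psi^*-\epsilon$ in time polynomial in $K$, $1/\theta_{\min}$ and $1/\epsilon$ would have ratio $1$.

\section{The MCC of a Single Class}

We first show that $C$ can replace the MCC, and that it is robust to errors in the score.

\begin{prop}\label{prp:cos}
Let $h:\mathcal X\to[0,1]$ and $q=\ip1h$.
\begin{enumerate}
\item $|\mcc(h)-C(s,h)|\le q$.
\item $|C(f,h)-C(f',h)|\le\|f-f'\|$ for all square integrable $f,f'$.
\end{enumerate}
\end{prop}

\begin{proof}
For (a), we have $C(s,h)=\mcc(h)\sqrt{1-q}$ and $0\le1-\sqrt{1-q}\le q$.
For (b), use the Cauchy--Schwarz inequality and $\|h\|^2\le q$.
\end{proof}

The values of $q$ for the classes of an allocation sum to at most $b$.
So every allocation $h$ and all $f_1,\dots,f_K$ satisfy
\begin{equation}\label{eq:transfer}
\Bigl|\Psi(h)-\frac1K\sum_kC(f_k,h_k)\Bigr|\le\frac bK+\frac1K\sum_k\|f_k-s_k\|.
\end{equation}

The next lemma expresses $C$ as the square root of a weighted count of the selected observations.
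The weights depend on a single parameter $u$, which we call the \emph{level}.

\begin{lemma}\label{lem:weights}
Let $f\le B$, where $B\ge1$, and let $0<\delta<1$.
Put $\grid=\{0,\delta,\dots,\lceil B/\delta\rceil\delta\}$ and $a_u=(2uf-u^2)_+$ for $u\in\grid$.
\begin{enumerate}
\item $0\le a_u\le f_+^2\le B^2$.
\item For every prediction $h$, some $u\in\grid$ satisfies $C(f,h)\le\sqrt{\ip{a_u}h}+\delta$.
\item If $h$ vanishes wherever $a_u$ does, then $C(f,h)\ge\sqrt{\ip{a_u}h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds since $2uf-u^2$ is at most $f^2$, and is nonpositive where $f\le0$.
For the other parts we may assume $q=\ip1h>0$.
With $v=\ip fh/q$,
\begin{equation}\label{eq:square}
\ip{2uf-u^2}h=C(f,h)^2-q(u-v)^2.
\end{equation}
Part (b) is trivial if $v<0$.
Otherwise $v\in[0,B]$, and a level $u$ within $\delta$ of $v$ gives $\ip{a_u}h\ge C(f,h)^2-\delta^2$.
In (c), $h$ is supported on $\{f>0\}$, so $C(f,h)\ge0$, and the left side of (\ref{eq:square}) equals $\ip{a_u}h$.
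\end{proof}

\section{A Learner for the Multiclass Case}

The Frank--Wolfe and online methods of \cite{Naetal2015,Scetal2024,Koetal2024} repeatedly maximize the linearization of the measure.
A fixed point of this operation can be very poor for the macro-MCC.

\begin{prop}\label{prp:local}
Let $b=1$, $K\ge2$ and $0<w<1$.
There is a balanced multiclass distribution on which the classifier $h$ that predicts the most likely class uniquely maximizes the linearization of $\Psi$ at $h$, and yet $\Psi(h)\le6\sqrt w\,\Psi^*$.
\end{prop}

\begin{proof}
Let $\mathcal X=\{0,1\}\times[K]$.
The point $(0,k)$ has mass $w/K$ and label $k$.
The point $(1,k)$ has mass $(1-w)/K$; its label is $k$ with probability $w$, and is drawn uniformly from $[K]$ otherwise.
Then $h$ predicts the second coordinate, and $\Psi(h)=2w-w^2$.
By symmetry, the partial derivative of $\Psi$ in $h_k(x)$ is $\mu(x)(c\,\eta_k(x)-c')$, with $c>0$ and $c'$ independent of $k$ and $x$.
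So $h$ uniquely maximizes the linearization.

Now predict $k$ at $(0,k)$, and predict class $1$ at every $(1,k)$.
Class $1$ has positive MCC, and every other class has MCC $\sqrt{w(K-1)/(K-w)}\ge\sqrt{w/2}$.
Hence $\Psi^*\ge\sqrt{w/8}$.
\end{proof}

For the rest of this section, fix estimates $f_1,\dots,f_K\le B$ of the scores, with $B\ge1$.
We assume that they can be evaluated in polynomial time and take rational values.
For instance, one may standardize any estimates of the $\eta_k$.
Let $a_{k,u}=(2uf_k-u^2)_+$.
For a vector of levels $\bu\in\grid^K$ and a probability measure $\nu$, define
\[
W_\nu(\bu)=\sup_{\text{allocations }h}\ \sum_k\sqrt{\ip{a_{k,u_k}}{h_k}_\nu}.
\]
This is a concave maximization problem, so the difficulty lies in choosing $\bu$.
For finitely supported $\nu$, we relax that choice as follows:
\begin{equation}\label{eq:relax}
\begin{aligned}
\text{maximize}\quad&\sum_{k\in[K]}\sum_{u\in\grid}\sqrt{p_{k,u}\,\ip{a_{k,u}}{z_{k,u}}_\nu}\\
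\text{subject to}\quad&\sum_up_{k,u}=1,\qquad 0\le z_{k,u}(x)\le p_{k,u},\qquad\sum_{k,u}z_{k,u}(x)\le b.
\end{aligned}
\end{equation}
Each summand is the geometric mean of two nonnegative linear functions.
So (\ref{eq:relax}) maximizes a concave function over an explicit polytope, and can be solved to within $\delta$ in polynomial time.
Its optimum is at least $\max_{\bu}W_\nu(\bu)$, as one sees by setting $p_{k,u_k}=1$ and $z_{k,u_k}=h_k$.

We record two facts about the constants in (\ref{eq:constants}).

\begin{lemma}\label{lem:const}
Let $N\sim\Poi(b)$.
\begin{enumerate}
\item $\beta_b^2=\E\min\{1,N/b\}=1-e^{-b}b^b/b!\ge1/2$.
\item $0\le\beta_b-\alpha_b\le1/b$, and both constants equal $1-(8\pi b)^{-1/2}+O(1/b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the identity $j\Pr(N=j)=b\Pr(N=j-1)$.
It gives $\E\min\{N,b\}=b\,\E\varphi(1+N)$.
It also gives $\E(b-N)_+=b\Pr(N=b-1)$ by telescoping.
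Finally, $\Pr(N=b-1)=\Pr(N=b)$, so this probability is at most $1/2$.

(b) Jensen's inequality gives $\alpha_b\le\beta_b$.
Let $X=1-\varphi(1+N)\in[0,1]$.
Then $\sqrt{1-X}\ge1-X/2-X^2/2$, while $\beta_b\le1-\E X/2$.
Since $X\le|N+1-b|/b$,
\[
\beta_b-\alpha_b\le\frac{\E X^2}2\le\frac{b+1}{2b^2}\le\frac1b.
\]
The expansion now follows from (a) and Stirling's formula.
\end{proof}

The next lemma is the main step.
After the levels are drawn, each class keeps only a part of each observation that it asks for.
We bound the effect of this reweighting on its value.

\begin{lemma}\label{lem:round}
Let $(p,z)$ be feasible for (\ref{eq:relax}) with value $R$.
Draw $u_1,\dots,u_K$ independently, with $\Pr(u_k=u)=p_{k,u}$.
Then, with the overlaps $\omega_k$ of $f$ computed under $\nu$,
\[
\E\,W_\nu(\bu)\ge\max\Bigl\{\alpha_bR,\ \beta_bR-\sum_k\omega_k\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may set $z_{k,u}(x)=0$ wherever $a_{k,u}(x)=0$, since this changes neither $p$ nor $R$.
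Put $y_{k,u}=z_{k,u}/p_{k,u}\in[0,1]$, with $0/0=0$, and $\zeta_k=\sum_uz_{k,u}$.

\emph{The allocation.}
Fix $x$, and omit it from the notation.
Given $\bu$, draw independent numbers of tickets $T_1,\dots,T_K\in\{0,1,\dots\}$ with
\[
\Pr(T_k=j\mid\bu)=y_{k,u_k}\,\frac{e^{-\zeta_k}\zeta_k^{j-1}}{j!}\qquad(j\ge1).
\]
These probabilities sum to $y_{k,u_k}(1-e^{-\zeta_k})/\zeta_k\le1$.
If $\zeta_k=0$, we take $T_k=0$.
We have $\E[T_k\mid\bu]=y_{k,u_k}$.
Without the conditioning, the $T_k$ are independent and $T_k\sim\Poi(\zeta_k)$.
Define
\[
h_k=\E\bigl[T_k\,\varphi(T_1+\dots+T_K)\mid\bu\bigr],
\]
where the product is $0$ if $T_k=0$.
Then $h_k\le y_{k,u_k}\le1$, and $\sum_kh_k\le b$ because $j\varphi(j)\le b$.
So $h$ is an allocation for every outcome of $\bu$.

Let $T_k'\sim\Poi(\zeta_k)$ be independent of everything else, and let $N_k=T_k'+\sum_{l\ne k}T_l$.
Since $j\Pr(T_k=j\mid\bu)=y_{k,u_k}\Pr(T_k'=j-1)$, we get
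\[
h_k=y_{k,u_k}\,g_k,\qquad\text{where } g_k=\E[\varphi(1+N_k)\mid\bu].
\]
The factor $g_k$ does not depend on $u_k$.
Without the conditioning, $N_k$ is Poisson with mean $\sum_l\zeta_l\le b$.
As $\varphi$ is nonincreasing, at every $x$ we have
\begin{equation}\label{eq:share}
\E\,g_k\ge\beta_b^2\qquad\text{and}\qquad\E\sqrt{g_k}\ge\E\sqrt{\varphi(1+N_k)}\ge\alpha_b.
\end{equation}

Now fix a class $k$ and a level $u$, and put
\[
w=a_{k,u}\,y_{k,u},\qquad m=\ip w1_\nu,\qquad A=\ip w{g_k}_\nu.
\]
The pair $(k,u)$ contributes $p_{k,u}\sqrt m$ to $R$.
It contributes $p_{k,u}\E\sqrt A$ to the expectation of $\sum_l\ip{a_{l,u_l}}{h_l}_\nu^{1/2}$, and this sum is at most $W_\nu(\bu)$.
So it suffices to prove, for $m>0$, that
\[
\E\sqrt A\ge\alpha_b\sqrt m\qquad\text{and}\qquad\E\sqrt A\ge\beta_b\sqrt m-\omega_k.
\]

\emph{The first bound.}
The weights $w/m$ form a probability density with respect to $\nu$.
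By concavity, $\sqrt A\ge\sqrt m\,\ip{w/m}{\sqrt{g_k}}_\nu$.
Take expectations and apply (\ref{eq:share}).

\emph{The second bound.}
The variable $A$ is a function of the independent levels $u_l$, $l\ne k$.
Define $A_l$ in the same way as $A$, but omit $T_l$ from $N_k$.
Then $A_l$ does not depend on $u_l$.
Consecutive values of $\varphi$ differ by at most $1/(b+1)$, so
\[
0\le A_l-A\le\frac{\ip w{y_{l,u_l}}_\nu}{b+1}.
\]
We have $w\le(f_k)_+^2$ and $y_{l,u_l}\le\mathbf 1\{f_l>0\}$, and hence $\ip w{y_{l,u_l}}_\nu\le\omega_k^2$.
Also, $\sum_{l\ne k}\E\ip w{y_{l,u_l}}_\nu=\sum_{l\ne k}\ip w{\zeta_l}_\nu\le bm$.
The Efron--Stein inequality gives
\[
\Var A\le\sum_{l\ne k}\E(A_l-A)^2\le\frac{b\,\omega_k^2\,m}{(b+1)^2}\le\frac{\omega_k^2\,m}4.
\]
By (\ref{eq:share}), $\E A\ge\beta_b^2m$.
Therefore
\[
\E\sqrt A\ge\sqrt{\E A}-\frac{\E|A-\E A|}{\sqrt{\E A}}\ge\beta_b\sqrt m-\frac{\omega_k}{2\beta_b}\ge\beta_b\sqrt m-\omega_k.\qedhere
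\]
\end{proof}

We can now describe the learner.
Let $n=\lceil K(B/\delta)^8\rceil$, and let $\Phi(m)=\sum_k\sqrt{m_k+\delta^2}$ for $m\in[0,B^2]^K$.

\begin{enumerate}[label=\arabic*.]
\item Draw $n$ instances, with empirical measure $\hat\mu$.
Solve (\ref{eq:relax}) for $\nu=\hat\mu$ to within $\delta$.
\item Draw $\bu$ once, as in Lemma \ref{lem:round}, and write $a_k=a_{k,u_k}$.
\item Start from $m^0=0$.
For $t=1,\dots,n$, let $\lambda^t=\nabla\Phi(m^{t-1})$.
Let $h^t$ be the allocation that selects at $x$ the at most $b$ classes with the largest positive values of $\lambda_k^ta_k(x)$, breaking ties by index.
Draw a fresh instance $x_t$, and set
\[
v_k^t=a_k(x_t)\,h_k^t(x_t),\qquad m^t=m^{t-1}+(v^t-m^{t-1})/t.
\]
\item Let $\bar h=\frac1n\sum_th^t$.
Return the classifier $h$ with $h_k=\bar h_k$ for $k>b$, and $h_k=1-\frac1b\sum_{l>b}\bar h_l$ for $k\le b$.
\end{enumerate}

Step 3 is the online linearization method of \cite{Koetal2024}, applied to the concave problem that remains once the levels are fixed.
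We include its short analysis.

For fixed $\bu$, let $m(h)=(\ip{a_k}{h_k})_k$.
Let $m^*$ maximize $\Phi$ over the closure of the bounded convex set $\{m(h):h\text{ an allocation}\}$.
The function $\Phi$ is concave and exceeds $\sum_k\sqrt{m_k}$ by at most $K\delta$, so
\begin{equation}\label{eq:smooth}
W_\mu(\bu)\le\Phi(m^*)\le W_\mu(\bu)+K\delta.
\end{equation}
The partial derivatives of $\Phi$ lie in $(0,1/(2\delta)]$.
Its Hessian is diagonal, with entries at least $-1/(4\delta^3)$.

The next lemma shows that little changes when $\mu$ is replaced by the empirical weights.

\begin{lemma}\label{lem:sample}
Let $\omega_k$ and $\hat\omega_k$ be the overlaps of $f$ under $\mu$ and $\hat\mu$.
\begin{enumerate}
\item $\E\max_{\bu}W_{\hat\mu}(\bu)\ge\max_{\bu}W_\mu(\bu)-K\delta$.
\item $\E\max_{\bu}\,[W_{\hat\mu}(\bu)-W_\mu(\bu)]\le2K\delta$.
\item $\E\,\hat\omega_k\le\omega_k+\delta$.
\end{enumerate}
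\end{lemma}

\begin{proof}
Write $\hat m(h)$ for the analogue of $m(h)$ under $\hat\mu$.

(a) Fix $\bu$ and $h$.
Then $\E|\hat m_k(h)-m_k(h)|\le B^2/\sqrt n\le\delta^2$.
Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we get $\E\sqrt{\hat m_k(h)}\ge\sqrt{m_k(h)}-\delta$.
Sum over $k$, and take the supremum over $\bu$ and $h$.

(b) Fix $\bu$, and let $\lambda=\nabla\Phi(m^*)$.
Let $F_{\bu}(x)$ be the sum of the $b$ largest values of $\lambda_ka_k(x)$.
First-order optimality gives $\lambda\cdot m^*=\sup_h\lambda\cdot m(h)=\ip{F_{\bu}}1_\mu$.
By concavity, every allocation satisfies
\[
\Phi(\hat m(h))\le\Phi(m^*)+\lambda\cdot(\hat m(h)-m^*)\le\Phi(m^*)+\ip{F_{\bu}}1_{\hat\mu}-\ip{F_{\bu}}1_\mu.
\]
The $|\grid|^K$ functions $F_{\bu}$ do not depend on the sample, and take values in $[0,KB^2/(2\delta)]$.
By Hoeffding's maximal inequality and $|\grid|\le3B/\delta$,
\[
\E\max_{\bu}\bigl[\ip{F_{\bu}}1_{\hat\mu}-\ip{F_{\bu}}1_\mu\bigr]\le\frac{KB^2}{2\delta}\sqrt{\frac{K\ln|\grid|}{2n}}\le K\delta.
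\]
Now apply (\ref{eq:smooth}).

(c) The number $\hat\omega_k^2$ is the maximum of fewer than $K$ empirical means, each of variance at most $B^4/n$.
Hence $\E\,\hat\omega_k^2\le\omega_k^2+\sqrt{KB^4/n}\le\omega_k^2+\delta^2$.
\end{proof}

\begin{lemma}\label{lem:online}
For every $\bu$, Step 3 gives $\E\sum_k\sqrt{\ip{a_k}{\bar h_k}}\ge W_\mu(\bu)-3K\delta$.
\end{lemma}

\begin{proof}
The allocation $h^t$ maximizes $\lambda^t\cdot m(h)$.
So, given the past, the expectation of $\lambda^t\cdot(v^t-m^{t-1})$ is at least $\lambda^t\cdot(m^*-m^{t-1})$, which is at least $\Phi(m^*)-\Phi(m^{t-1})$.
Let $e_t=\Phi(m^*)-\E\,\Phi(m^t)$.
Taylor's theorem gives
\[
e_t\le\Bigl(1-\frac1t\Bigr)e_{t-1}+\frac{KB^4}{8\delta^3t^2}.
\]
Multiplying by $t$ and summing, we obtain $e_n\le KB^4(1+\ln n)/(8\delta^3n)\le K\delta$.
Thus $\E\sum_k\sqrt{m_k^n}\ge W_\mu(\bu)-2K\delta$.

Finally, $m_k^n-m_k(\bar h)$ is the mean of the $n$ martingale differences $v_k^t-m_k(h^t)$.
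Its expected absolute value is at most $B^2/\sqrt n\le\delta^2$.
So $\E\sqrt{m_k(\bar h)}\ge\E\sqrt{m_k^n}-\delta$.
\end{proof}

We now combine these lemmas into our first main result.

\begin{theorem}\label{thm:learner}
Let $0<\epsilon<1$, $\delta=\epsilon/9$ and $\Delta=\frac1K\sum_k\|f_k-s_k\|$.
The learner runs in time polynomial in $K$, $B$ and $1/\epsilon$, and its output satisfies
\[
\E\,\Psi(h)\ge\max\bigl\{\alpha_b\Psi^*,\ \beta_b\Psi^*-\omega(f)\bigr\}-2\Delta-\frac{4b}K-\epsilon.
\]
\end{theorem}

Labels enter only through the estimates $f_k$, and the learner does not need to know the overlap.
No continuity or margin condition is placed on the distribution.

\begin{proof}
The running time is clear from the description.
By (\ref{eq:transfer}) and Lemma \ref{lem:weights}(b),
\[
\max_{\bu}W_\mu(\bu)\ge K\Psi^*-b-K\Delta-K\delta.
\]
Let $R$ be the value found in Step 1.
Lemma \ref{lem:sample}(a) gives $\E R\ge K\Psi^*-b-K\Delta-3K\delta$.
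Apply Lemma \ref{lem:round} conditionally on $\hat\mu$, and then Lemma \ref{lem:sample}(b) and (c).
Since $\alpha_b,\beta_b\le1$, we obtain
\[
\E\,W_\mu(\bu)\ge K\max\{\alpha_b\Psi^*,\ \beta_b\Psi^*-\omega(f)\}-b-K\Delta-6K\delta.
\]

Each $\bar h_k$ vanishes wherever $a_k$ does.
So Lemma \ref{lem:weights}(c), Lemma \ref{lem:online} and (\ref{eq:transfer}) give
\[
K\,\E\,\Psi(\bar h)\ge\E\,W_\mu(\bu)-3K\delta-b-K\Delta.
\]
Step 4 changes only $b$ of the coefficients $\mcc_k$, each by at most $2$.
Adding the errors proves the claim.
\end{proof}

\section{Computational Hardness}

We use the following standard consequence of the PCP theorem and parallel repetition \cite{Aretal1998,Ra1998,Fe1998}.
An instance of Label Cover is a biregular bipartite graph with a map $P_e:\mathbb Z_L\to\Gamma$ on each edge $e$.
A labeling assigns elements of $\mathbb Z_L$ to left vertices and elements of $\Gamma$ to right vertices.
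It satisfies $e$ if $P_e$ sends the label of its left end to the label of its right end.
For each $\gamma>0$ there are constants $L$ and $|\Gamma|$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where none satisfies more than a fraction $\gamma$.

Let $\psi(t)=\E\min\{1,\Poi(bt)/b\}$.
Its derivative is $\Pr(\Poi(bt)<b)$, so $\psi$ is concave and increases from $0$ to $1$.
By Lemma \ref{lem:const}, $\psi(1)=\beta_b^2$.
For an indexed family $\mathcal F$ of subsets of a finite set $U$ with uniform probability measure $\nu$, let $N_{\mathcal F}(x)$ count the members that contain $x$, and put
\[
\cover(\mathcal F)=\int\min\{1,N_{\mathcal F}/b\}\,d\nu.
\]
The next lemma adapts the constructions of \cite{Fe1998,Baetal2020}.
We prove it in full, since we need families of every size as well as small intersections.

\begin{lemma}\label{lem:sets}
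Fix $b$ and $0<\epsilon<1$.
There are constants $L$ and $D$ for which the following problem is NP-hard, even when $G$ exceeds any given constant.
We are given sets $A_{g,r}\subseteq U$ for $g\in[G]$ and $r\in\mathbb Z_L$, each of measure $b/G$.
Two sets with different indices meet in measure at most $bG^{-3/2}$, and no point lies in more than $D$ sets.
We must distinguish two cases.
\begin{description}
\item[Yes:] There are $r_1,\dots,r_G$ such that every point lies in exactly $b$ of the sets $A_{g,r_g}$.
\item[No:] For every $t\ge0$, every family $\mathcal F$ of $tG$ of the sets has $\cover(\mathcal F)\le\psi(t)+\epsilon$.
\end{description}
\end{lemma}

\begin{proof}
Choose $t_0$ with $\psi(t_0)\ge1-\epsilon$.
Choose an integer $J>b$ such that $\tau=-(J/b)\ln(1-b/J)$ is at most $1+\epsilon/2$, and note that $\tau\ge1$.
Choose $Q$ and then $\gamma$ so that $t_0J/Q+J^2Q^2\gamma\le\epsilon/2$.
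Take a Label Cover instance for this $\gamma$.
We first ignore the condition on intersections.

A uniform point of $U$ consists of a uniform right vertex, independent uniform edges $e_i$ ($i\in\mathbb Z_J$) at that vertex, and a uniform function $\chi:\Gamma\to\mathbb Z_J$.
The left end $v_i$ of $e_i$ is uniform by biregularity.
The indices $g$ are the pairs $(i,v)$ with $i\in\mathbb Z_J$ and $v$ a left vertex.
Set
\[
A_{(i,v),r}=\bigl\{v_i=v\ \text{ and }\ \chi(P_{e_i}(r))\in\{i,i+1,\dots,i+b-1\}\bigr\}.
\]
Each set has measure $b/G$, and each point lies in at most $D=JL$ sets.

Suppose a labeling satisfies all edges, and let $r_{(i,v)}$ be the label of $v$.
At each point, the $J$ projected labels coincide.
Their common image under $\chi$ lies in exactly $b$ of the $J$ cyclic intervals.
This gives the Yes case.

Suppose instead that no labeling satisfies more than a fraction $\gamma$ of the edges.
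Let $\mathcal F$ have $tG$ members.
We may assume $t\le t_0$, since the claim is trivial otherwise.
Let $S_{i,v}$ be the set of $r$ with $A_{(i,v),r}\in\mathcal F$, and let $\ell=\sum_i|S_{i,v_i}|$.
Then $\E\ell=tJ$.
Call the edge tuple \emph{bad} if the sets $P_{e_i}(S_{i,v_i})$ are not pairwise disjoint.

Fix $i\ne i'$.
Let $p$ be the probability that $S_{i,v_i}$ and $S_{i',v_{i'}}$ both have size at most $Q$ and have intersecting projections.
Label each left vertex $v$ by a random element of $S_{i,v}$.
Label each right vertex by choosing a random incident edge $e$, with left end $v'$, and a random element of $P_e(S_{i',v'})$.
Use any label when the set is empty.
In expectation this satisfies at least a fraction $p/Q^2$ of the edges, so $p\le Q^2\gamma$.
Together with Markov's inequality for $\ell$, this shows that
\[
\Pr(\text{bad})\le t_0J/Q+J^2Q^2\gamma\le\epsilon/2.
\]

Now fix a tuple that is not bad.
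As a function of $\chi$, the count $N_{\mathcal F}$ has the form $\sum_jc_j\xi_j$.
Here the $\xi_j$ are independent Bernoulli variables of mean $b/J$, one for each projected label, and the positive integers $c_j$ sum to $\ell$.
By Jensen's inequality, replacing $c_j\xi_j$ with a sum of $c_j$ independent copies of $\xi_j$ cannot decrease the expectation of a concave function.
Each copy is stochastically dominated by $\Poi(b\tau/J)$.
So the mean of $\min\{1,N_{\mathcal F}/b\}$ over $\chi$ is at most $\psi(\tau\ell/J)$.
By the concavity of $\psi$ and $\psi(0)=0$,
\[
\cover(\mathcal F)\le\psi(\tau t)+\epsilon/2\le\tau\psi(t)+\epsilon/2\le\psi(t)+\epsilon.
\]

It remains to make the intersections small.
Take a prime $M\ge GL$ of polynomial size, larger than any prescribed constant.
Give the indexed sets distinct names $\iota(g,r)\in\mathbb F_M$.
In $U\times\mathbb F_M^2$, define
\[
A_{(g,w),r}=A_{g,r}\times\{(y,y'):y\,\iota(g,r)+y'=w\},\qquad w\in\mathbb F_M.
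\]
There are $G'=GM$ indices $(g,w)$, and each new set has measure $b/G'$.
Two new sets that come from the same old set are disjoint.
Any other two meet in measure at most $b/(GM^2)\le b(G')^{-3/2}$.

On each slice $U\times\{(y,y')\}$, every old set is represented by exactly one new set.
So the bound $D$ and the Yes case carry over.
Each new set appears on a fraction $1/M$ of the slices.
Hence a family of $tG'$ new sets induces, on average over the slices, $tG$ old sets.
The No case then carries over by the concavity of $\psi$.
\end{proof}

A randomized classifier can combine fractions of several sets.
The next lemma shows that this brings almost no gain when the sets have very different weights.

\begin{lemma}\label{lem:scales}
Let $\Lambda\ge1$, and let $y_0,\dots,y_{L-1}\in[0,1]$ be not all zero.
Then
\[
\frac{\sum_jy_j\Lambda^j}{\bigl(\sum_jy_j\Lambda^{2j}\bigr)^{1/2}}\le\max_j\sqrt{y_j}+\frac L{\sqrt\Lambda}.
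\]
\end{lemma}

\begin{proof}
The $j$th term of the numerator contributes at most $\sqrt{y_j}$ to the quotient.
So each term with $y_j<1/\Lambda$ contributes at most $\Lambda^{-1/2}$.
If other terms exist, let $i$ be the largest index with $y_i\ge1/\Lambda$.
The denominator is at least $\Lambda^{i-1/2}$, so each term with $j<i$ also contributes at most $\Lambda^{-1/2}$.
Only the $i$th term remains, and it contributes at most $\sqrt{y_i}$.
\end{proof}

We now present our second main result.

\begin{theorem}\label{thm:hard}
For every $b\ge1$ and $0<\epsilon<1$, there is a constant $c>0$ such that it is NP-hard to distinguish
\[
\Psi^*\ge(1-\epsilon)\,c\qquad\text{from}\qquad\Psi^*\le(\beta_b+\epsilon)\,c.
\]
This holds for multiclass distributions given as explicit rational tables, with all $\theta_k=1/K$, with $\omega(s)\le K^{-1/5}$, and with $K$ larger than any given constant.
\end{theorem}

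The constant $c$ does not depend on $K$.
So the theorem also excludes a sufficiently small constant additive error, however much data is available.

\begin{proof}
Apply Lemma \ref{lem:sets} with $\epsilon/3$.
Let $\Lambda=\lceil(3L/\epsilon)^2\rceil$ and $Z=\sum_{j=0}^{L-1}\Lambda^{2j}$.

\emph{The distribution.}
The instances are the pairs $(j,x)$, with a \emph{layer} $j\in\{0,\dots,L-1\}$ and $x\in U$.
The pair $(j,x)$ has mass $\Lambda^{2j}\nu(x)/Z$.
The classes are the $K=GL$ pairs $k=(g,r)$.
In layer $j$, class $k$ is associated with the set $A_k^j=A_{g,r+j}$.
Thus each layer matches the classes bijectively with the indexed sets.
Define
\[
d_k(j,x)=\frac{\Lambda^{-j}}D\,\mathbf 1\{x\in A_k^j\},\qquad \bar d=\frac1K\sum_kd_k,\qquad\eta_k=\frac1K+d_k-\bar d.
\]
Since $0\le\bar d\le1/K$, the $\eta_k$ are nonnegative and sum to $1$.
All the $d_k$ have the same mean, so $\theta_k=1/K$.

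Let $\sigma=\sqrt{K-1}/K$ and $f_k=d_k/\sigma$.
Then $s_k=f_k-\bar d/\sigma$, so $0\le f_k-s_k\le(K-1)^{-1/2}$.
By (\ref{eq:transfer}), uniformly over classifiers,
\begin{equation}\label{eq:hardtransfer}
\Psi(h)=\frac1K\sum_kC(f_k,h_k)+O(K^{-1/2}).
\end{equation}
If $h_k$ is the indicator of $\{j\}\times A_k^j$, then $C(f_k,h_k)$ has the same value for every $j$, namely
\[
V=\frac1{D\sigma}\sqrt{\frac b{GZ}}=c\,\sqrt{\frac K{K-1}},\qquad\text{where } c=\frac1D\sqrt{\frac{bL}Z}.
\]
Since $s_k\le f_k$ for all $k$, the bound on intersections gives, for $l\ne k$,
\[
\bigl\|(s_k)_+\mathbf 1\{s_l>0\}\bigr\|^2\le\sum_j\frac{\nu(A_k^j\cap A_l^j)}{ZD^2\sigma^2}\le LV^2G^{-1/2}.
\]
Hence $\omega(s)=O(K^{-1/4})$, which is at most $K^{-1/5}$ for large $K$.

\emph{The Yes case.}
For $k=(g,r)$, let $h_k$ be the indicator of $\{j\}\times A_k^j$ with $j=r_g-r \bmod L$.
In each layer, the selected sets are exactly $A_{1,r_1},\dots,A_{G,r_G}$.
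So $h$ is a classifier, and $C(f_k,h_k)=V$ for every $k$.
By (\ref{eq:hardtransfer}), $\Psi^*\ge(1-\epsilon)c$ for large $K$.

\emph{The No case.}
Let $h$ be any classifier, and put
\[
y_{kj}=\frac Gb\int_{A_k^j}h_k(j,x)\,d\nu(x)\in[0,1].
\]
Then
\[
\ip{f_k}{h_k}=\frac b{GZD\sigma}\sum_jy_{kj}\Lambda^j\qquad\text{and}\qquad\ip1{h_k}\ge\frac b{GZ}\sum_jy_{kj}\Lambda^{2j}.
\]
Lemma \ref{lem:scales} gives $C(f_k,h_k)\le V(\max_j\sqrt{y_{kj}}+\epsilon/3)$, and this also holds if all the $y_{kj}$ vanish.

Assign each class $k$ to a layer that maximizes $y_{kj}$.
Let $I_j$ be the set of classes assigned to layer $j$, and write $|I_j|=t_jG$.
The numbers $t_j$ have mean $1$.
Since $h_k\le1$ and $\sum_kh_k=b$,
\[
\sum_{k\in I_j}y_{kj}\le G\,\cover\bigl(\{A_k^j:k\in I_j\}\bigr)\le G\,\bigl(\psi(t_j)+\epsilon/3\bigr).
\]
Summing over $j$ and using the concavity of $\psi$, we get $\frac1K\sum_k\max_jy_{kj}\le\beta_b^2+\epsilon/3$.
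By the Cauchy--Schwarz inequality,
\[
\frac1K\sum_kC(f_k,h_k)\le V\Bigl(\sqrt{\beta_b^2+\epsilon/3}+\epsilon/3\Bigr)\le V(\beta_b+2\epsilon/3).
\]
By (\ref{eq:hardtransfer}), $\Psi^*\le(\beta_b+\epsilon)c$ for large $K$.
\end{proof}

\begin{cor}\label{cor:threshold}
Fix $b$, and suppose that $\mathrm{NP}\ne\mathrm{RP}$.
\begin{enumerate}
\item On the distributions with $\omega(s)\le K^{-1/5}$, the best ratio of an efficient learner is exactly
\[
\beta_b=\sqrt{1-e^{-b}b^b/b!}.
\]
The same holds with $K^{-1/5}$ replaced by any larger bound that tends to $0$.
\item On all distributions, the supremum of the ratios of efficient learners lies in $[\alpha_b,\beta_b]$.
It therefore equals $1-(8\pi b)^{-1/2}+O(1/b)$.
\end{enumerate}
\end{cor}

\begin{proof}
For the positive statements, apply Theorem \ref{thm:learner} with $\epsilon=1/K$ and $B=\lceil\theta_{\min}^{-1/2}\rceil$.
Take rational estimates with $s_k-1/K\le f_k\le s_k$, so that $\Delta\le1/K$ and $\omega(f)\le\omega(s)$.

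Conversely, suppose that an efficient learner has ratio $\rho>\beta_b$ on the family in (a).
Choose $\epsilon$ with $\rho(1-\epsilon)>\beta_b+4\epsilon$, and run the learner on the distributions of Theorem \ref{thm:hard}.
The table lets us supply its samples and oracle, and compute $\Psi(h)$ to within $\epsilon c/3$, in polynomial time.
In the Yes case, $\E\,\Psi(h)\ge(\beta_b+3\epsilon)c$ for large $K$.
As $\Psi\le1$, we then have $\Psi(h)\ge(\beta_b+2\epsilon)c$ with probability at least $\epsilon c$.
In the No case, $\Psi(h)\le(\beta_b+\epsilon)c$ always.
A constant number of repetitions therefore gives $\mathrm{NP}=\mathrm{RP}$.
The expansion in (b) comes from Lemma \ref{lem:const}(b).
\end{proof}

\section{Discussion}

Up to vanishing terms, the difficulty of optimizing the macro-MCC lies in one number per class, the level that fixes its balance between precision and recall.
Once the levels are chosen, the problem is concave.
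A convex relaxation chooses them well enough to recover at least $77\%$ of the multiclass optimum, and no efficient method can guarantee $80\%$ unless $\mathrm{NP}=\mathrm{RP}$.

Two questions remain.
First, we have not closed the gap between $\alpha_b$ and $\beta_b$ for distributions with large overlap.
The loss in Lemma \ref{lem:round} arises when one rival can take a large part of the observations of a class.
We expect that drawing the levels of such classes with negative correlation would help, and we conjecture that $\beta_b$ is the threshold in general.
Second, the optimal value $c$ of our hard distributions is a small constant.
Our bounds do not determine the best ratio as a function of $\Psi^*$, which would be more informative when the classes are well separated.

\end{document}
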